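# Client Buffers Do Not Pool: Optimal Admission and Retention for Streaming Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the smallest cumulative excess population risk attainable in streaming federated learning with limited client memory. Suppose that $\Lambda$ samples are admitted per round, client $m$ has room for $B_m$ samples, and the server receives a $b$-bit aggregate in each of $T$ rounds. Consider smooth bounded losses whose dimension, pseudo-dimension and sample length are at most $d$, in systems of size at most $2^{cd}$. With identically distributed clients, the minimax risk is
$$\Theta\Big(T\min\big\{1,\sqrt{d/n_{\rm eff}}\big\}\Big),\qquad n_{\rm eff}=\min\Big\{\Lambda T,\ \max_m B_m+\frac{Tb}{d}\Big\}.$$
Only the largest buffer counts, however many clients participate. With many heterogeneous clients, the buffer term disappears. The main step is a lower bound for interactive protocols with unrestricted computation: either one client's memory or the sequence of aggregates must be as large, up to a constant, as a raw training set. For classification with best error at most $\nu$, we also give a selective retention rule that reaches excess error $\varepsilon\ll\nu$ with $\widetilde O(d\nu/\varepsilon^2)$ admissions and a buffer of $\widetilde O(d\nu^2/\varepsilon^2)$ samples. Both quantities are optimal up to logarithms.

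**Keywords:** streaming federated learning, sample retention, memory lower bounds

## 1 Introduction

In streaming federated learning (FL), clients acquire samples over time, hold some of them in small buffers, and train a common model through a server that combines their updates [2, 3]. Zhao and Liang [1] formulate the resulting control problem. The server decides how many samples to pay for, the clients decide which to keep, and the objective is the cumulative excess population risk.

Their analysis bounds this risk through the combined contents of all buffers and an effective sample size that grows with the admitted samples. Their regret compares two such upper bounds. This leaves the best attainable risk undetermined. In particular, it leaves open whether small buffers add up. If no client can store a sufficient training set but the clients together can store many, can they learn without in effect sending a training set to the server?

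We show that in general they cannot, and we identify the effective sample size that governs the problem. Our contributions are the following.

- We prove a lower bound for arbitrary aggregation protocols (Theorem 1). Consider learning one of $2^k$ nearly uncorrelated classifiers from labels that are correct with probability $(1+\beta)/2$. Unless the system is exponentially large, this requires $S+Tb=\Omega(k^2/\beta^2)$, where $S$ is the memory of a *single* client. The bound loses nothing in the number of clients or the amount of interaction.

- We derive the minimax cumulative excess risk under the regularity assumptions of [1] (Theorem 2). A simple policy that retains and forwards samples attains it. We also treat heterogeneous clients and time-average buffer constraints. The latter give a $T^{3/4}$ regime (Corollary 1).

- We determine how much is gained by choosing *which* samples to retain in classification (Theorem 3). Selection shrinks the required buffer by a factor of about $1/\nu$ at a nearly optimal admission cost.

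## 2 Related Work

### 2.1 Centralized Learning with Streaming Data

Following a conjecture of Steinhardt, Valiant and Wager [4], Raz [5] proved that parity learning needs quadratic memory or exponentially many samples. The result was generalized in [6, 7]. For noisy labels, Garg, Kothari, Liu and Raz [8] proved a memory bound of $\Omega(k^2/\beta)$ and conjectured $\Omega(k^2/\beta^2)$. Two recent preprints prove this conjecture for a single one-pass learner [9, 10], and we do not claim that case as new. Several passes over noiseless data are treated in [11, 12, 13].

The direct reductions to these models do not give our bound. Viewed as one streaming learner, a federation of $M$ clients has $MS$ bits of memory, which may far exceed $k^2/\beta^2$. Replaying each round as a pass uses $T$ passes and $S+O(Tb)$ bits. Even a sharp bound on passes times memory would therefore constrain only $T(S+Tb)$.

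Immorlica et al. [14] study a different restriction, in which the whole state must be a subset of recent samples, for mean estimation and regression.

### 2.2 Streaming Federated Learning

Marfoq et al. [2] and Zhao and Liang [1] give upper bounds for FedAvg-type training on buffers. Gong et al. [15] select the stored samples by a valuation score. Our lower bounds apply to all such methods when implemented at finite precision.

In distributed learning, [4] relates parties that send few bits per sample to statistical queries, and Dagan and Shamir [16] prove communication bounds for detecting correlations. Kane et al. [17] study two parties with arbitrarily partitioned data. In our main bound, every client may observe enough data to learn alone, so communication constraints by themselves cause no difficulty. Chen, Balcan and Chau [18] use boosting to come within a constant factor of the best error with little communication. Theorem 3 concerns arbitrarily small excess error and also controls admissions.

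## 3 Preliminaries

### 3.1 Network Model

There are $M$ clients and $T$ rounds. Client $m$ draws independent samples from $\mathcal P_m$. A sample is a string of at most $d$ bits.

**Admission.** In each round the server assigns at most $\Lambda\ge1$ new samples among the clients. A per-round budget $C$ at unit price $\bar c$ gives $\Lambda=\lfloor C/\bar c\rfloor$. The lower bounds in Theorems 2 and 3 use only the total $\Lambda T$, so they also cover policies that shift admissions to cheap rounds.

**Client memory.** Client $m$ has a state of $dB_m+b$ bits, enough for $B_m\ge1$ samples and one model-sized message. The state may contain anything. After each admitted sample, the client replaces its state by an arbitrary function of that state, the sample, the time index and the public history. We write
$$B=\max_mB_m,\qquad S=dB+b.$$

These constraints hold on every sample path, whereas [1] constrains expected time averages. An expected constraint would let one randomly chosen client hold $MB$ samples, so it would not limit the memory of a device. Pathwise time averages are covered by Corollary 1.

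### 3.2 Distributed Learning Model

At the end of a round, each client forms a message from its state and the public history. The messages are folded, in client order, into a $b$-bit register by an arbitrary rule. The final register value is the *aggregate* of the round. The public history $\pi_t$ is the list of the first $t$ aggregates.

The server chooses the admissions of round $t$ from $\pi_{t-1}$, and the model $\theta^{(t)}$ from $\pi_t$. All parties have free access to the public history and to shared random coins. Computation is unrestricted.

Modular summation is one folding rule, so the model includes finite-precision FedAvg and secure aggregation. The uplink traffic may be $Mb$ bits per round, of which only $b$ are counted. Protocols in which the server reads individual messages are included by taking one bit from one client per round.

### 3.3 Problem Formulation

Let $\mathcal P=\frac1M\sum_m\mathcal P_m$ and $F(\theta)=\mathbb E_{z\sim\mathcal P}\,\ell(\theta;z)$. The objective is
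$$\mathcal E_T=\sum_{t=1}^T\mathbb E\Big[F(\theta^{(t)})-\min_{\theta\in\Theta}F(\theta)\Big].$$
The minimax risk is $\mathcal E_T^\star=\sup_\ell\,\inf_{\rm policy}\,\sup_{\{\mathcal P_m\}}\mathcal E_T$, where $\ell$ ranges over the losses in Assumption 1 below. From here on, $c$ and $C$ denote positive absolute constants that may change between uses.

## 4 Streaming FL Converse Analysis

### 4.1 Assumptions

**Assumption 1 (Regular loss).** The set $\Theta$ is the unit ball of $\mathbb R^d$. Each $\ell(\cdot;z)$ takes values in $[0,1]$, is 1-Lipschitz, and has a 1-Lipschitz gradient. The loss class has pseudo-dimension at most $d$.

This implies Assumptions 1–4 of [1] with absolute constants. For the empirical risk $\widehat F_n$ of $n$ independent samples, it gives the standard bound [19, Theorems 2.6.7 and 2.14.1]
$$\mathbb E\sup_\theta|\widehat F_n(\theta)-F(\theta)|\le C\sqrt{d/n}.\tag{1}$$

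The hard instances come from the following condition. For $\pm1$-valued classifiers, write $\operatorname{corr}(h,h')=\mathbb E_a[h(a)h'(a)]$.

**Assumption 2 (Nearly uncorrelated classifiers).** The feature $a$ has a known distribution on a finite set. The classifiers $\{h_x\}_{x\in\mathcal X}$ satisfy $|\mathcal X|=2^k$ and $|\operatorname{corr}(h_x,h_{x'})|\le2^{-k}$ for $x\ne x'$.

Parities on $k$ uniform bits are an example. Let $P_x$ be the law of $z=(a,y)$ when the label $y\in\{\pm1\}$ equals $h_x(a)$ with probability $(1+\beta)/2$.

### 4.2 Learning Error Bound

**Theorem 1.** *There are absolute constants $c,\beta_0,k_0>0$ such that the following holds under Assumption 2, for $k\ge k_0$ and $0<\beta\le\beta_0$. Let $x$ be uniform on $\mathcal X$, and let every client sample from $P_x$. Consider a policy with $T$ aggregates of $b$ bits, in which each client has $S$ bits of memory and admits at most $N$ samples. Suppose*
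$$\max\{T,MN\}\le2^{k/100},\qquad S+Tb\le ck^2/\beta^2.$$
*Then every classifier $\hat h$ computed by the server satisfies*
$$\mathbb E\,|\operatorname{corr}(\hat h,h_x)|\le5\cdot2^{-k/20}.$$
*In particular, the server identifies $x$ with probability at most $5\cdot2^{-k/20}$.*

*Proof.* See Appendix A. ∎

For parities, $O(k/\beta^2)$ samples of $k+1$ bits identify $x$. The threshold is therefore the size of a raw training set.

The proof replays all rounds in one scan over the clients, starting from a guess of the public history. Paying for this guess directly would cost a factor $2^{Tb}$ and destroy the bound. We instead truncate likelihood ratios on *every interval* of the scan. At the first truncation, the law of the data is still comparable to the law with purely random labels. Under random labels, a backward argument shows that truncation is rare.

## 5 Admission and Retention Policies

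### 5.1 Retain-and-Forward Policy

Assume $b\ge2\lceil d\log_2(3\Lambda T)\rceil$. Half of an aggregate can then specify a point of a fixed $1/(\Lambda T)$-net of $\Theta$. The other half can carry $\kappa=\min\{\Lambda,\lfloor b/(2d)\rfloor\}$ samples.

**Identical distributions.** The server assigns all admissions to the client with the largest buffer. This client keeps its $B$ most recent samples, which is the $K$-step retention rule of [1] when $B=K\Lambda$. In each round it sends the rounded empirical risk minimizer of its buffer, together with $\kappa$ fresh samples. The server also minimizes the empirical risk of all samples forwarded so far. It outputs whichever model was trained on more samples.

**Heterogeneous distributions.** For each of the $\kappa$ sample slots, the server picks a uniformly random client. That client admits a sample and writes it in the slot, while the others write zeros. The server minimizes the empirical risk of the forwarded samples.

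### 5.2 Selective Retention Policy

Let $\mathcal H$ be a class of at most $2^d$ binary classifiers, with best error $\mathrm{opt}\le\nu\le1/2$. Fix a target $\varepsilon\in(0,1/2)$ and put $d'=d+\log(1/\varepsilon)$.

Algorithm 1 improves a classifier $h_0$. It first finds a small region outside which no member of $\mathcal H$ is much better than $h_0$. It then retains only samples from that region. The randomized retention step follows boosting by filtering [20], and the use of a contested region resembles learning with abstention [21].

> **Algorithm 1: Refine$(h_0,\rho,\eta)$**
>
> **Inputs:** a classifier $h_0$ with error at most $\rho\le 1$, and an accuracy $\eta\le\rho$.
>
> Set $J=\lceil\log_2(2/\rho)\rceil$ and start with an empty list of classifiers. Let $v(a)$ count the list entries that disagree with $h_0$ at $a$, and let $R=\{a:v(a)\ge J\}$.
>
> 1. Admit $n_1=\lceil Cd'/\eta\rceil$ samples. Retain $(a,y)$ with probability
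> $$w(a,y)=\begin{cases}0,&a\in R,\\ 1,&a\notin R,\ y\ne h_0(a),\\ 2^{v(a)-J},&a\notin R,\ y=h_0(a).\end{cases}$$
> 2. For each $h\in\mathcal H$, consider the retained samples with $h(a)\ne h_0(a)$. Let $n_1\hat p(h)$ be the number on which $h$ is right, and $n_1\hat q(h)$ the number on which it is wrong.
> 3. If some $h$ has $\hat p(h)-\frac32\hat q(h)>\eta/4$, append it to the list, empty the buffer, and return to Step 1.
> 4. Empty the buffer. Admit $n_2=\lceil Cd'\rho J/\eta^2\rceil$ samples and retain those with $a\in R$. Let $\hat h\in\mathcal H$ minimize the number of errors on them.
>
> **Output:** the classifier equal to $\hat h$ on $R$ and to $h_0$ elsewhere.

The full policy runs at one client and starts from any member of $\mathcal H$. For $r=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$, it applies Refine to the current classifier with $\eta=2^{-r}$ and $\rho=\min\{1,\nu+2\eta\}$. It then uploads the result.

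## 6 Performance Guarantees

Throughout this section, $d$ exceeds an absolute constant and $M\Lambda T\le2^{d/300}$. These two conditions are needed only for the lower bounds.

### 6.1 Minimax Cumulative Excess Risk

**Theorem 2.** *Let $b\ge2\lceil d\log_2(3\Lambda T)\rceil$. Then*
$$\mathcal E_T^\star=\Theta\Big(T\min\big\{1,\sqrt{d/n_{\rm eff}}\big\}\Big),$$
*and the retain-and-forward policy attains this order, in each of the following cases.*

*(a) The clients share one distribution, and $n_{\rm eff}=\min\{\Lambda T,\ B+Tb/d\}$.*

*(b) The client distributions are arbitrary, $M\ge C(d+Tb/d)$, and $n_{\rm eff}=\min\{\Lambda T,\ Tb/d\}$.*

*Proof.* See Appendix B. ∎

**Remark 1.** In case (a), one round of aggregation is worth $b/d$ buffer slots, regardless of $M$. Admitting more than $B/T+b/d$ samples per round does not improve the order of the risk. For a fixed total memory, concentrating it at one client can reduce the risk by a factor of order $\sqrt M$ compared with an even split.

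**Corollary 1 (Time-average occupancy).** *In case (a), replace the memory cap by the following constraint. At the end of round $t$, client $m$ holds at most $d\,n_m(t)+b$ bits, where $n_m(t)\ge0$ and $\sum_tn_m(t)\le\bar BT$ on every sample path. If $\Lambda\le\bar BT$, the formula for $\mathcal E_T^\star$ holds with $B$ replaced by $\sqrt{\bar B\Lambda T}$. In particular, when $d+Tb/d\le\sqrt{\bar B\Lambda T}\le\Lambda T$,*
$$\mathcal E_T^\star=\Theta\big(\sqrt d\;T^{3/4}(\bar B\Lambda)^{-1/4}\big).$$

*Proof.* See Appendix B.3. ∎

### 6.2 Optimal Buffer Size for Classification

Here the clients share one distribution and the server may output any classifier. The notation $\widetilde O$ hides powers of $\log(1/\varepsilon)$.

**Theorem 3.** *(a) With probability at least $0.9$, selective retention returns a classifier with error at most $\mathrm{opt}+\varepsilon$. It uses*

- *$\widetilde O\big(d(\nu+\varepsilon)/\varepsilon^2\big)$ admissions,*
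- *$\widetilde O\big(d(1+\nu/\varepsilon)^2\big)$ buffer slots, and*
- *$\widetilde O\big(d(1+\nu/\varepsilon)\big)$ uploaded bits.*

*(b) Let $\varepsilon\le\beta_0\nu/2$. There is a class of at most $2^d$ classifiers for which every policy with this error guarantee, over all distributions with $\mathrm{opt}\le\nu$, has $B+Tb/d\ge c\,d\nu^2/\varepsilon^2$.*

*Proof.* See Appendix C. ∎

**Remark 2.** For $\varepsilon\ll\nu\le1/4$, the worst-case sample complexity is $\Omega(d\nu/\varepsilon^2)$ even with unlimited memory [22]. Hence the admission count is nearly optimal. The same lower bound applies to the buffer size of any learner trained only on a buffer filled without looking at the samples. Selection thus saves a factor $1/\nu$ up to logarithms, and by part (b) no encoding saves more.

## 7 Conclusion

In the worst case, streaming FL learns at the rate given by its largest buffer plus the samples that its aggregates could carry. Admissions beyond that amount, and buffers spread over further clients, do not improve the order of the risk.

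Our hard losses are nonconvex, and the lower bounds make no claim about convex problems. Our policies rely on empirical risk minimization and need not be computationally efficient. Peer-to-peer networks, in which there is no short public history, remain open.

## Appendix A: Proof of Theorem 1

Stopping when a likelihood becomes large goes back to [6, 7], and replaying earlier passes to [11, 12]. Counting exceptional steps toward a fixed target appears in [12, 23]. Lemma 2 combines a mirror-descent approximation, as in [24], with sample compression [25].

Fix the coins, so that the policy is deterministic. Extend its rules arbitrarily, within the same resource limits, to histories that never occur.

Write $\langle\varphi\rangle$ for the uniform average of a function $\varphi$ on $\mathcal X$, and $\mu(A)=\langle\mathbf 1_A\rangle$. Let $Q$ be the law of $z=(a,y)$ when $y$ is an independent fair sign. We discard features of probability zero. With $f_z(x)=yh_x(a)$,
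$$P_x(z)=Q(z)\big(1+\beta f_z(x)\big).$$
We use the same letters for the product laws.

The Gram matrix of the $h_x$ has norm at most 2, so $\mathbb E_Q\langle\varphi f_z\rangle^2\le2^{1-k}\|\varphi\|_\infty^2$. Hence, for fixed $\varphi$ and $\tau>0$,
$$Q\big(\langle\varphi f_z\rangle>\tau\big)\le2^{1-k}\|\varphi\|_\infty^2/\tau^2.\tag{2}$$

Put $H=2^{k/100}$. Draw $N$ samples for each client in advance, and list them client by client as $z_1,\dots,z_n$, where $n=MN\le H$.

### A.1 Replaying the protocol in one scan

For $1\le t\le T$, define a one-pass program $\mathcal A_t$. It starts from a guess of $\pi_{t-1}$, which it keeps throughout, and it has one register for each of the rounds $1,\dots,t$.

The program simulates client 1 through these rounds, using the guess as the public history. Each message is folded into its register as soon as it is determined. After the $t$-th message, the program erases the client's state and skips that client's unused samples. It then treats the other clients in the same way. At each position it has at most $2^W$ states, where $W=S+2Tb$. Let $\mathcal A_0$ be the program with one state.

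A state $v$ of $\mathcal A_t$ determines the state $v^-$ that $\mathcal A_{t-1}$ has on the same samples with the shortened guess. To obtain $v^-$, delete the last guessed aggregate and the last register, and erase the client's state if it has finished round $t-1$.

Let $V_j^t$ be the state of $\mathcal A_t$ after $j$ samples when its guess is the true $\pi_{t-1}$.

**Lemma 1.** *Let $0\le i<j\le n$, let $(u,v)$ be a possible value of $(V_i^t,V_j^t)$, and let $\pi$ be the guess recorded in $u$. Then $\{V_i^t=u,\,V_j^t=v\}=E_1\times E_2\times E_3$, where:*

- *$E_1$ says that $z_1,\dots,z_i$ take $\mathcal A_t$ from its start with guess $\pi$ to $u$;*
- *$E_2$ says that $z_{i+1},\dots,z_j$ take $\mathcal A_t$ from $u$ to $v$;*
- *$E_3$ says that $z_{j+1},\dots,z_n$ take $\mathcal A_{t-1}$ from $v^-$ to the final state with registers $\pi$.*

*Proof.* The inclusion from left to right follows from the definitions. Conversely, on $E_1\times E_2\times E_3$, the program $\mathcal A_{t-1}$ with the shortened guess passes through $v^-$ and ends with registers $\pi$. Register $r$ holds the aggregate that round $r$ produces if the earlier aggregates are the first $r-1$ entries of $\pi$. Induction on $r$ shows that $\pi$ is the true history. Then $E_1$ and $E_2$ give $V_i^t=u$ and $V_j^t=v$. ∎

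### A.2 Truncated likelihood ratios

Start $\mathcal A_t$ at position $i$ in a fixed state $u$, and denote its states by $v_i=u,v_{i+1},\dots$. Set $L_i=\bar L_i=1$. For $j>i$, define
$$L_j(v;x)=\mathbb E_Q\big[\bar L_{j-1}(v_{j-1};x)(1+\beta f_{z_j}(x))\mid v_j=v\big],\qquad \bar L_j=L_j\mathbf 1\{L_j\le H\}.$$
Thus $\bar L_j\le H$ and $L_j\le2H$. We say that the run *overflows at $j$* if $L_j(v_j;x)>H$.

Summing over the transitions into $v$ and inducting on $j$ gives
$$P_x(v_j=v,\ \text{no overflow before }j)=Q(v_j=v)\,L_j(v;x).\tag{3}$$
The same identity holds with $\bar L_j$ if overflow at $j$ is also excluded. Let
$$\Phi_{t,i,j}(u,v)=\{x:L_j(v;x)>H\}.$$

### A.3 Correlation with selected samples

The next lemma shows that no subset of the samples, however it is chosen, favors many secrets strongly. Put $\gamma=15\ln H$.

**Lemma 2.** *With $Q$-probability at least $1-2^{1-k/2}$, every $U\subseteq\{1,\dots,n\}$ satisfies*
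$$\mu\Big\{x:\sum_{r\in U}f_{z_r}(x)>10\sqrt{\gamma|U|}\Big\}<H^{-15}.$$

*Proof.* Let $\mathcal D=\{p:0\le p\le H^{15},\ \langle p\rangle=1\}$. Fix an integer $1\le s\le n$ and put $\eta=\sqrt{8\gamma/s}$. We first bound the probability that, for some $p\in\mathcal D$, the set $I=\{r:\langle pf_{z_r}\rangle>\eta\}$ has at least $2s$ elements.

Given such a $p$, start with the density $q=1$. While some $r\in I$ has $\langle qf_{z_r}\rangle\le\eta/2$, multiply $q$ by $e^{\eta f_{z_r}/2}$ and normalize. Then project onto $\mathcal D$ in relative entropy.

By Hoeffding's lemma, the normalized multiplication changes $\mathrm{KL}(p\|q)$ by at most
$$-\frac\eta2\langle(p-q)f_{z_r}\rangle+\frac{\eta^2}8<-\frac{\eta^2}8=-\frac\gamma s.$$
Projection onto a closed convex set containing $p$ does not increase $\mathrm{KL}(p\|q)$ [26]. Initially $\mathrm{KL}(p\|1)\le\gamma$, so there are fewer than $s$ updates.

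The final $q\in\mathcal D$ is determined by a list of fewer than $s$ indices and their samples. At least $s$ indices outside this list satisfy $\langle qf_{z_r}\rangle>\eta/2$.

Now fix a list and condition on its samples. The other indices satisfy this inequality independently. By (2), each does so with probability at most $2^{-k}H^{31}$. There are at most $(2H)^s$ lists and $H^s$ choices of $s$ further indices. The probability in question is therefore at most $(2H^{33}2^{-k})^s\le2^{-ks/2}$. The sum over $s$ is at most $2^{1-k/2}$.

Outside these events, for every $p\in\mathcal D$, the $l$-th largest of the numbers $\langle pf_{z_r}\rangle$ is at most $\sqrt{24\gamma/l}$. For $l\ge2$ this follows by taking $s=\lfloor l/2\rfloor$, and for $l=1$ it follows from $|f_z|\le1$. Hence
$$\sum_{r\in U}\langle pf_{z_r}\rangle\le2\sqrt{24\gamma|U|}\le10\sqrt{\gamma|U|}.$$
If the set $A$ in the lemma had $\mu(A)\ge H^{-15}$, then $p=\mathbf 1_A/\mu(A)$ would violate this inequality. ∎

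### A.4 Overflow sets are small under random labels

**Lemma 3.** *For all $1\le t\le T$ and $0\le i<j\le n$,*
$$\mathbb E_Q\,\mu\big(\Phi_{t,i,j}(V_i^t,V_j^t)\big)\le2H^{-11}.$$

*Proof.* Put $\tau=H^{-12}$. Let $n_0$ be the largest multiple of 4 not exceeding $\ln H/(24000\beta^2)$. If $\beta_0$ and $c$ are small enough, then
$$10\sqrt{\gamma n_0}\le\frac{\ln H}{4\beta},\qquad n_0\ge112\ln H,\qquad 2W\le\frac{kn_0}{16}.\tag{4}$$

**Step 1: a backward process.** Fix $u$ and a state $v$ reachable from it, and write $\Phi=\Phi_{t,i,j}(u,v)$. Run $\mathcal A_t$ from $u$. Abbreviate $L_r(v_r;\cdot)$ to $L_r$, and likewise for $\bar L_r$. The following process is defined whether or not the run ends in $v$.

Set $g_j=\mathbf 1_\Phi$. For $r=j,j-1,\dots,i+1$, call $r$ *marked* if
$$\langle\bar L_{r-1}\,g_r\,f_{z_r}\rangle>\tau.$$
A marked index is *kept* with probability $1/2$, using a fresh coin. Put
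$$g'_{r-1}=\begin{cases}g_r(1+2\beta f_{z_r}),&r\text{ kept},\\ g_r,&\text{otherwise}.\end{cases}$$
Let $D_r=\{x:g'_{r-1}(x)>\sqrt H\}$, and obtain $g_{r-1}$ from $g'_{r-1}$ by setting it to zero on $D_r$.

We have $0\le g_r\le\sqrt H\,\mathbf 1_\Phi$ and $g'_r\le2\sqrt H$. The sets $D_r$ are disjoint. Let $D$ be their union.

**Step 2: comparison.** In this step, expectations are under $Q$ conditioned on $v_j=v$.

The function $g_r$ depends only on $v_r$ and on the samples and coins with index above $r$. Given $v_r$, the pair $(v_{r-1},z_r)$ is therefore independent of $g_r$, and conditioning on $v_j=v$ does not change its law. Hence
$$\begin{aligned}\mathbb E\langle L_rg_r\rangle&=\mathbb E\langle\bar L_{r-1}(1+\beta f_{z_r})g_r\rangle\\&\le\mathbb E\langle\bar L_{r-1}g'_{r-1}\rangle+\tau\\&\le\mathbb E\langle L_{r-1}g_{r-1}\rangle+\tau+2H^{3/2}\,\mathbb E\mu(D_r).\end{aligned}$$
In the second line, averaging over the coin reproduces the factor $1+\beta f_{z_r}$ at a marked index. At an unmarked index, omitting this factor costs at most $\tau$.

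Sum over $r$, and use $\langle L_jg_j\rangle\ge H\mu(\Phi)$ and $\langle L_ig_i\rangle\le\sqrt H\mu(\Phi)$. Since $H-\sqrt H\ge1$,
$$\mu(\Phi)\le n\tau+2H^{3/2}\,\mathbb E[\mu(D)\mid v_j=v].$$

By Lemma 1, conditioning on $(V_i^t,V_j^t)=(u,v)$ gives the middle samples exactly the law used here. We may therefore run the process for the true pair and average:
$$\mathbb E_Q\mu(\Phi)\le H^{-11}+2H^{3/2}\,\mathbb E_Q\mu(D).\tag{5}$$

**Step 3: few indices are marked.** Fix $(u,v)$ again, with no conditioning. Let $G_{u,v}$ be the following event on the samples: for some outcome of the coins, at least $n_0$ indices are marked, and at least $n_0/4$ of the first $n_0$ marked indices are not kept. Here "first" refers to the backward order.

On this event, let $U$ consist of the kept indices among these $n_0$. Let $U'$ consist of $n_0/4$ of the others. There are at most $(2H)^{n_0}H^{n_0/4}$ possible pairs $(U,U')$.

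Fix one such pair and condition on the samples indexed by $U$. For each $r\in U'$, the function $g_r$ obtained by keeping exactly $U$ is now fixed. Reveal the remaining samples in *increasing* order. When $r\in U'$ is reached, $\bar L_{r-1}$ is already determined and $z_r$ is fresh. By (2), the marking inequality holds with conditional probability at most $2^{1-k}H^3/\tau^2=2^{1-k}H^{27}$. Thus
$$Q(G_{u,v})\le(32H^{32}2^{-k})^{n_0/4}\le2^{-kn_0/8}.$$
By (4), the union of these events over the at most $2^{2W}$ pairs $(u,v)$ has probability at most $2^{-kn_0/16}\le H^{-14}$.

Next consider the process for the true pair. Its coins are independent of the samples. By Hoeffding's inequality, the probability that $n_0$ indices are marked but fewer than $n_0/4$ of the first $n_0$ are not kept is at most $e^{-n_0/8}\le H^{-14}$. Altogether, fewer than $n_0$ indices are marked with probability at least $1-2H^{-14}$.

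**Step 4: the removed set is small.** Suppose that fewer than $n_0$ indices are marked and that the conclusion of Lemma 2 holds. Let $U_r$ be the set of kept indices that are at least $r$. If $x\in D_r$, then
$$\sqrt H<\prod_{l\in U_r}\big(1+2\beta f_{z_l}(x)\big)\le\exp\Big(2\beta\sum_{l\in U_r}f_{z_l}(x)\Big).$$
By (4), the sum exceeds $10\sqrt{\gamma|U_r|}$. Lemma 2 gives $\mu(D_r)<H^{-15}$, and so $\mu(D)\le H^{-14}$.

Adding the failure probabilities yields $\mathbb E_Q\mu(D)\le4H^{-14}$. Substitution in (5) proves the lemma. ∎

### A.5 Proof of Theorem 1

Now let $x$ be uniform and let the samples follow $P_x$. Order the events
$$O_{t,i,j}=\{x\in\Phi_{t,i,j}(V_i^t,V_j^t)\}$$
lexicographically by $(t,j,i)$. If $O_{t,i,j}$ is the first to occur, then:

- the run of $\mathcal A_t$ from position $0$ has no overflow up to and including $i$;
- the run of $\mathcal A_t$ from position $i$ has no overflow before $j$;
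- the run of $\mathcal A_{t-1}$ from position $j$ has no overflow.

For $t=1$, the last statement holds because all likelihood ratios of $\mathcal A_0$ equal 1.

Fix $x$ and a value $(u,v)$ of $(V_i^t,V_j^t)$. The three statements concern the three independent blocks in Lemma 1. Applying (3) to each block, the $P_x$-probability that they hold and that $(V_i^t,V_j^t)=(u,v)$ is at most
$$HQ(E_1)\cdot2HQ(E_2)\cdot HQ(E_3)=2H^3\,Q(V_i^t=u,V_j^t=v).$$

Multiply by $\mathbf 1\{x\in\Phi_{t,i,j}(u,v)\}$, sum over $(u,v)$, and average over $x$. By Lemma 3, $O_{t,i,j}$ is the first event with probability at most $4H^{-8}$. There are at most $H^3$ triples, so some overflow occurs with probability at most $4H^{-5}$.

The state $V_n^T$ determines $\pi_T$ and is determined by it. Lemma 1 and (3), with $i=0$ and $j=n$, give
$$P_x(\pi_T=\pi,\ \text{no overflow})\le H\,Q(\pi_T=\pi).$$
For a fixed classifier $h$, the bound on the Gram matrix gives $\sum_x\operatorname{corr}(h,h_x)^2\le2$. The average of $|\operatorname{corr}(h,h_x)|$ over $x$ is therefore at most $2^{(1-k)/2}$. Since $\hat h$ is a function of $\pi_T$,
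$$\mathbb E|\operatorname{corr}(\hat h,h_x)|\le4H^{-5}+H2^{(1-k)/2}\le5\cdot2^{-k/20}.$$
Averaging over the coins completes the proof. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

### B.1 Upper bounds

In case (a), the model of round $t$ is trained on
$$\max\{\min(\Lambda t,B),\ \kappa t\}\ge c\min\{\Lambda t,\ B+tb/d\}\ge c\,(t/T)\,n_{\rm eff}$$
independent samples from $\mathcal P$. In case (b), it is trained on $\kappa t\ge c\,(t/T)\,n_{\rm eff}$ such samples.

Rounding adds at most $1/(\Lambda T)$ to the risk. By (1), the expected excess risk in round $t$ is at most $C\sqrt{dT/(t\,n_{\rm eff})}$. It is also at most 1. Summing over $t$ proves the upper bounds.

### B.2 Lower bounds

**The loss.** Let $k=\lfloor d/2\rfloor$ and $h_x(a)=(-1)^{a\cdot x}$, with $a$ uniform on $\{0,1\}^k$. By a volume argument, $\Theta$ contains points $\{\theta_x\}$ at mutual distance at least $1/2$. Put $\psi(\theta)=(1-16\|\theta\|^2)_+^3$ and
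$$\ell(\theta;a,y)=\frac1{96}\Big(1-y\sum_x\psi(\theta-\theta_x)h_x(a)\Big).$$
At most one term of the sum is nonzero. The gradient and Hessian of $\psi$ have norm at most 96. Hence $\ell$ has the boundedness and smoothness required by Assumption 1.

To bound the pseudo-dimension, fix $d+1$ samples with thresholds. For each $x$, every threshold indicator is monotone in the value of $\psi(\theta-\theta_x)$. This gives at most $d+2$ patterns per $x$. Since $2^k(d+2)<2^{d+1}$, the pseudo-dimension is at most $d$.

Under $P_x$, orthogonality gives $F(\theta)=(1-\beta\psi(\theta-\theta_x))/96$. The excess risk is therefore $\beta/96$ unless $\|\theta-\theta_x\|<1/4$, in which case $\theta$ identifies $x$.

**Case (a).** Choose $\beta^2=\min\{\beta_0^2,\ c'd/n_{\rm eff}\}$ for a small constant $c'$, and let $x$ be uniform. We claim that each $\theta^{(t)}$ identifies $x$ with probability at most $1/2$.

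If $n_{\rm eff}=B+Tb/d$, then $S+Tb\le2d\,n_{\rm eff}\le ck^2/\beta^2$, and Theorem 1 applies with $N=\Lambda T$.

If $n_{\rm eff}=\Lambda T$, the output is a function of the coins and at most $\Lambda T$ independent samples. Since $\mathrm{KL}(P_x\|Q)\le\beta^2$, Fano's inequality bounds the probability of identifying $x$ by $(\Lambda T\beta^2+\ln2)/(k\ln2)\le1/2$.

Thus $\mathcal E_T\ge T\beta/192$ on average over $x$, and hence for some $x$.

**Case (b).** If $n_{\rm eff}=\Lambda T$, the Fano argument applies unchanged. Otherwise choose $\beta$ as above with $n_{\rm eff}=Tb/d$. Draw $x$ uniformly, draw $z_1,\dots,z_M$ independently from $P_x$, and let $\mathcal P_m$ be the point mass at $z_m$.

Whatever its buffer size, client $m$ can be simulated by storing only $z_m$ and recomputing its state from the public history. Theorem 1 applies with $S=d$ and $N=1$. Each $\theta^{(t)}$ therefore has expected excess risk at least $\beta/192$ under $P_x$.

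The population risk of this instance is the empirical risk of $z_1,\dots,z_M$. By (1), passing to this risk changes the expected excess by at most $C\sqrt{d/M}$. The assumed lower bound on $M$ makes this at most $\beta/384$. Some instance therefore has $\mathcal E_T\ge T\beta/384$. ∎

### B.3 Proof of Corollary 1

Put $B'=\sqrt{\bar B\Lambda T}\ge\Lambda$ and $K=\lceil B'/\Lambda\rceil$. Any $K$ consecutive rounds include one with $n_m(t)\le\bar BT/K\le B'$.

A client can therefore be simulated by storing three items: its state at the last such round (initially round 0), that round's index, and the at most $K\Lambda\le2B'$ samples admitted since. This simulation obeys a hard cap of $O(B')$ slots, so Theorem 2(a) gives the lower bound.

For the upper bound, one client retains all samples during the first $K'=\min\{T,\lfloor B'/\Lambda\rfloor\}$ rounds and then empties its buffer. Its total occupancy is at most $\Lambda K'^2\le\bar BT$. The server keeps the last model trained on this buffer, and forwarding continues as before. In round $t$, the buffer-trained model uses at least $\frac12\min\{\Lambda t,B'\}$ samples. The calculation in B.1 now applies. ∎

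## Appendix C: Proof of Theorem 3

### C.1 Analysis of selective retention

Consider one call of Refine. For the current list, define
$$p(h)=\mathbb E\big[w\,\mathbf 1\{h\ne h_0,\ y\ne h_0\}\big],\qquad q(h)=\mathbb E\big[w\,\mathbf 1\{h\ne h_0,\ y=h_0\}\big],$$
where classifiers are evaluated at $a$. By Bernstein's inequality and a union bound over $\mathcal H$, a fresh batch in Step 1 satisfies
$$|\hat p-p|\le\frac p{20}+\frac\eta{100},\qquad|\hat q-q|\le\frac q{20}+\frac\eta{100}\tag{6}$$
for all $h$, except with probability $\delta=c\varepsilon^2$. The constant $c$ can be made as small as needed by increasing $C$ in the algorithm. Assume (6) for now.

**Number of batches.** Consider the potential
$$\Psi=\mathbb E\Big[\mathbf 1\{y\ne h_0\}\,(J-v)_++\mathbf 1\{y=h_0\}\,2^{\min(v,J)-J}\Big]\ge0.$$
Initially $\Psi\le\rho J+2^{-J}\le2\rho J$. Appending $h$ decreases $\Psi$ by exactly $p(h)-q(h)$.

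If $h$ is appended, then (6) gives $1.05p-1.425q>0.225\eta$, and hence $p-q>\eta/5$. The list therefore has at most $10\rho J/\eta$ entries. Throughout the call,
$$\mathbb Ew\le\Psi\le2\rho J,\qquad\mathcal P(a\in R)\le\rho+\Psi\le3\rho J.\tag{7}$$

**Accuracy.** When the loop ends, (6) gives $0.95p-1.575q\le0.275\eta$ for every $h$. Hence $p(h)-2q(h)\le\eta/2$.

Outside $R$, we have $w=1$ where $h_0$ is wrong and $w\le1/2$ where it is right. Therefore
$$\mathcal P(h_0\ne y,\ a\notin R)-\mathcal P(h\ne y,\ a\notin R)\le p(h)-2q(h)\le\eta/2.$$

By (7) and Bernstein's inequality, Step 4 estimates every $\mathcal P(h\ne y,\ a\in R)$ within $\eta/4$, except with probability $\delta$. The error of $\hat h$ on $R$ then exceeds that of any $h\in\mathcal H$ by at most $\eta/2$. Adding the two regions, the output has error at most $\mathrm{opt}+\eta$. This also verifies the input condition of the next call.

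**Resources.** By (7) and a Chernoff bound, each batch retains $O(\rho Jn_2)=O(d'\rho^2J^2/\eta^2)$ samples, except with probability $\delta$. The call admits $O(d'\rho J/\eta^2)$ samples. It adds $O(\rho J/\eta)$ members of $\mathcal H$, of $d$ bits each, to the description of the classifier. The policy aborts if any of these limits is exceeded.

Now use $J=O(\log(1/\varepsilon))$ and $\rho\le\nu+2\eta$, and sum over $\eta=2^{-r}$. This gives the stated resource bounds. There are $O(\varepsilon^{-2})$ batches in total, so the failure probability is at most $0.1$.

### C.2 Lower bound

Take the parities on $k=d-2$ bits, each extended by the value $+1$ at an extra point $\perp$. Put $\beta=2\varepsilon/\nu\le\beta_0$. Let a sample come from $P_x$ with probability $2\nu$, and equal $(\perp,+1)$ otherwise.

Then $\mathrm{opt}=\nu(1-\beta)$. Any classifier $h$ has excess error at least $\nu\beta\big(1-\operatorname{corr}(h,h_x)\big)$, so excess error at most $\varepsilon$ forces $\operatorname{corr}(h,h_x)\ge1/2$.

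Clients sampling from $P_x$ can generate this distribution using the shared coins. A policy with the stated guarantee would thus have $\mathbb E|\operatorname{corr}(\hat h,h_x)|\ge0.45$. By Theorem 1, $dB+b+Tb>ck^2/\beta^2$, which gives $B+Tb/d\ge c\,d\nu^2/\varepsilon^2$. ∎
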